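\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\begin{center}
{\Large \textbf{$K-1$ variables suffice to explain $K$ clusters}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider $K$ groups, in any dimension, whose centers are at least $D$ apart and whose
mean squared distance to their own center is $W$. We prove that the groups can be
recovered from $K-1$ of the original variables with error probability at most
$CW/D^2$, where $C$ is an absolute constant. With $K-2$ variables no such bound exists,
and for $K-1$ variables the known methods lose a factor of order $K$. The result gives
a distribution--free guarantee for variable selection by blinding. It also implies
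that, for any prior probabilities, class means and pooled marginal variances, the
minimax classification risk with $K-1$ variables is within an absolute factor of the
minimax risk with all of them. The variables can be found in polynomial time.
\end{abstract}

\section{Introduction}

A cluster analysis or a classification rule is much easier to interpret when its
allocations can be read from a few of the measured variables. The centers of $K$ groups
lie in an affine space of dimension at most $K-1$, so $K-1$ linear combinations of the
variables determine which center is nearest. These combinations usually involve every
variable. Fraiman, Justel and Svarc (2008) proposed instead to keep $d$ of the original
variables, to ``blind'' the rest by imputing them, and to record the proportion of
allocations that do not change. They proved that a best subset of a given size can be
estimated consistently. This leaves open how large $d$ has to be for the best subset to
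be any good.

Without noise the answer is classical. Any $K$ distinct points are distinguished by
some $K-1$ coordinates, and fewer may not do (Bondy, 1972). Each new coordinate only
has to separate two points that were tied so far. This argument is unstable, because
the chosen coordinates may separate some centers by tiny amounts.

Stable versions follow from two lines of work, both mainly concerned with sums of
squares. To compare them, write $\xi=W/D^2$ for the ratio of the within--group
dispersion to the smallest squared distance between centers. With all the variables,
Chebyshev's inequality bounds the error probability by $4\xi$.

The first line is column selection. Volume sampling (Deshpande et al., 2006;
Derezi\'nski and Warmuth, 2018) gives an error of order $K\xi$ with $K-1$ variables.
The bound of Guruswami and Sinop (2012) gives order $\xi d/(d-K+2)$ with $d$ variables,
which is a constant multiple of $\xi$ only if $d$ exceeds $K$ by a fixed proportion.
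The constant--factor results of Boutsidis, Drineas and Magdon-Ismail (2014), Cohen et
al.\ (2015) and Herold et al.\ (2025) need at least such an excess too.

The second line explains a clustering by a threshold tree with $K$ leaves, and hence
with at most $K-1$ variables (Dasgupta et al., 2020). These trees lose a factor at most
of order $K\log\log K$ (Gupta et al., 2023), and a loss of order $K$ cannot be avoided
(Gamlath et al., 2021; Esfandiari, Mirrokni and Narayanan, 2022). Makarychev and Shan
(2022) reduce the loss to a power of $\log K$, again by allowing a fixed proportion of
extra leaves.

We show that for the error probability the loss is only an absolute constant, already
at the noise--free minimum of $K-1$ variables. To our knowledge, no bound with a factor
$o(K)$ was available for this number of variables.

Section 2 states the main result and applies it to blinding. Section 3 deals with the
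minimax risk and with non--Euclidean dissimilarities. Section 4 presents the algorithm
and its empirical version. The examples of Section 5 show in what sense the results are
sharp, and Section 6 discusses their limits. The proofs are collected in the Appendix.

\section{Explaining a partition with few variables}

We write $x[l]$ for the $l$th coordinate of $x\in\RR^p$, and $x[I]$ for the coordinates
with index in $I$. For weights $s_l\ge0$ we put $\|x\|_s^2=\sum_l s_lx[l]^2$. The letter
$C$ denotes absolute constants, not always the same.

\subsection{Population objective function}

Let $c_1,\ldots,c_K\in\RR^p$, $K\ge2$, be distinct centers, and let
$D=\min_{i\ne j}\|c_i-c_j\|$. Given a random vector $X$ with label
$Y\in\{1,\ldots,K\}$, define
$$
W=E\|X-c_Y\|^2,\qquad \xi=W/D^2 .
$$
A {\em rule} is a measurable map $g:\RR^p\to\{1,\ldots,K\}$. It {\em uses at most $d$
variables} if it is a function of $x[I]$ for some $I$ with $\#I\le d$.

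In cluster analysis the label is $Y=f(X)$, where $f(x)$ is the index of a center nearest
to $x$, and $\xi$ is the hard--partition form of the validity index of Xie and Beni
(1991). The efficiency that Fraiman et al.\ (2008) assign to a subset $I$ is
$$
h(I)=P\left(f(Z^I)=f(X)\right).
$$
Here $Z^I[l]=X[l]$ for $l\in I$. For $l\notin I$, $Z^I[l]$ is the conditional mean of
$X[l]$ given $X[I]$ or, in their resistant version, a conditional median.

\subsection{Main result}

\begin{theorem}
{\rm\bfseries (Sufficiency of $K-1$ Variables)} For any $p$ and any distinct
$c_1,\ldots,c_K\in\RR^p$ there is a random rule $g$, whose law depends only on the
centers and which always uses at most $K-1$ variables, such that
\begin{equation}\label{main}
P\left(g(x)\ne k\right)\le C\,\frac{\|x-c_k\|^2}{D^2}
\quad\mbox{for all }x\in\RR^p\mbox{ and all }k .
\end{equation}
In particular, for every law of $(X,Y)$ some non--random rule using at most $K-1$
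variables satisfies $P(g(X)\ne Y)\le C\xi$.
\end{theorem}

No sparsity, independence or tail condition is assumed. The theorem can be applied
after any rescaling of the coordinates, so $\xi$ may be computed with the most favorable
weighted distance $\|\cdot\|_s$. Variables that are pure noise therefore do not enter
the bound.

\begin{theorem}
{\rm\bfseries (Efficiency of Blinding)} Let $Y=f(X)$, $W<\infty$ and $K-1\le d\le p$.
There is a subset $I$ with $\#I=d$ for which blinding by conditional medians gives
$$
h(I)\ge 1-C\xi .
$$
For the same subset, blinding by conditional means gives $h(I)\ge1-C\Lambda\xi$, where
$\Lambda=\max_{i,j}\|c_i-c_j\|/D$.
\end{theorem}

Both theorems are proved in the Appendix.

\section{Dealing with classification rules}

\subsection{Minimax risk}

Theorem 1 leads to a comparison that requires no separation between the classes. Fix
prior probabilities $\pi_k>0$, means $c_k\in\RR^p$ and numbers $\sigma_l\ge0$. Let
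$\mathcal P$ be the family of laws of $(X,Y)$ such that, for all $k$ and $l$,
$$
P(Y=k)=\pi_k,\qquad E(X|Y=k)=c_k,\qquad E(X[l]-c_Y[l])^2\le\sigma_l^2 .
$$
Define $\mathcal R_d=\inf_g\sup_{P\in\mathcal P}P(g(X)\ne Y)$, where $g$ ranges over the
random rules that are independent of $(X,Y)$ and use at most $d$ variables.

\begin{theorem}
{\rm\bfseries (Minimax Equivalence)} For every choice of $K$, $p$, $(\pi_k)$, $(c_k)$
and $(\sigma_l)$,
$$
\mathcal R_p\le\mathcal R_{K-1}\le C\,\mathcal R_p .
$$
\end{theorem}

\subsection{Other dissimilarities}

\begin{corollary}
Let $\rho(x,y)=\sum_l\|\psi_l(x[l])-\psi_l(y[l])\|^2$, where each $\psi_l$ is a
measurable map into a Hilbert space, and suppose that
$\rho_0=\min_{i\ne j}\rho(c_i,c_j)>0$. Then Theorem 1 holds with
$C\rho(x,c_k)/\rho_0$ on the right hand side of (\ref{main}).
\end{corollary}

This covers the number of mismatches between categorical variables. By Schoenberg
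(1938) it also covers $\rho(x,y)=\sum_l|x[l]-y[l]|^\alpha$ for $0<\alpha\le2$, and so
the dissimilarity of $K$--medians. Example 2 shows that the statement is false for
every $\alpha>2$.

\section{A splitting--weighting algorithm}

The algorithm takes the centers and a law for $(X,Y)$, and has two parts.

\begin{description}
\item[{\sf Part 1:}] Grow a threshold tree in which every node carries a list of
candidate labels. Each step spends one variable and is of one of three kinds. A {\em
simple} step cuts a list at a wide gap between its centers. A {\em double} step cuts a
list twice with the same variable, and so saves a variable. A {\em shared} step cuts
through a crowded region and keeps the centers next to the threshold in both lists; it
is paid for with earlier savings. Stop when the centers within the lists vary little in
the individual coordinates, relative to the number of variables left.

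\item[{\sf Part 2:}] Spend the remaining variables on one quadratic distance that
separates the centers within every list. An observation is sent down the tree and is
allocated to the nearest center, in that distance, of the list it reaches.
\end{description}

The precise choices are made in Lemmas 2 and 4. Cutting in gaps between centers goes
back to Dasgupta et al.\ (2020). Weighing the error of a cut against its balance appears
in Esfandiari et al.\ (2022), and sharing the centers near a threshold is due to
Makarychev and Shan (2022). Three ingredients are new. The double steps pay for the
sharing, which keeps the count at $K-1$. A rearrangement inequality adds up the errors
of all the cuts without a logarithmic factor. Finally, Part 2 may use fewer variables
than the dimension spanned by the differences it has to separate.

\begin{theorem}
{\rm\bfseries (Population and Empirical Error)}

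\noindent a) For any law with $W<\infty$, the algorithm returns a rule $g$ that uses at
most $K-1$ variables and satisfies $P(g(X)\ne Y)\le C\xi$.

\noindent b) Apply the algorithm to the empirical law of $n$ iid copies of $(X,Y)$, with
any distinct centers, possibly data dependent. It takes an expected number of operations
polynomial in $n$, $p$ and $K$. If $\xi_n$ is the empirical value of $\xi$, then with
probability at least $1-\delta$ the error probability of the resulting rule on a new
observation is at most
$$
C\left(\xi_n+\frac{K\log p+K^2\log(nK)+\log(1/\delta)}{n}\right).
$$
\end{theorem}

Thus the sample size needs to grow only as $\log p$, and there is no smoothing parameter
to choose.

\section{Examples}

In the three examples $Y$ is uniform.

\

\noindent{\em Example 1: $K-2$ variables are not enough.} Take the centers
$0,e_1,\ldots,e_{K-1}$, where the $e_l$ are the coordinate vectors, and let $X=c_Y$.
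Then $\xi=0$, and with $\sigma_l=0$ also $\mathcal R_p=0$. A rule that uses $K-2$
variables confuses some $e_l$ with $0$, so its error is at least $1/K$.

\

\noindent{\em Example 2: the order $\xi$ and the exponent 2 are sharp.} Let $p=K\ge5$,
read indices modulo $K$, and put $c_k[l]=((k-l)\bmod K)/K$. Fix $0<\epsilon\le1/2$. With
probability $1-\epsilon$ let $X=c_Y$. Otherwise let $X$ agree with $c_Y$ in coordinate
$Y$ and with $c_{Y-1}$ in all the others. A rule that omits variable $l$ cannot tell the
modified point of class $l$ from $c_{l-1}$, so its error is at least $\epsilon/K$.

Here $\|c_{k+t}-c_k\|^2=t(1-t/K)$ for $0<t<K$, and $W=\epsilon(K-1)/K^2$. It follows
that $Y=f(X)$ and $\xi=\epsilon/K$. Hence $h(I)\le1-\xi$ whenever $\#I=K-1$. For
$\rho(x,y)=\sum_l|x[l]-y[l]|^\alpha$ we have $E\rho(X,c_Y)\le\epsilon K^{1-\alpha}$ and
$\rho_0\ge2^{-\alpha}$, so the constant in Corollary 1 would have to be at least
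$2^{-\alpha}K^{\alpha-2}$.

\

\noindent{\em Example 3: trees with $K$ leaves are not enough.} We adapt the lower bound
of Esfandiari et al.\ (2022). Index $p=K!$ variables by the permutations $l$ of
$\{1,\ldots,K\}$ and put $c_k[l]=l(k)$, so that $D^2=pK(K+1)/6$. With probability $1/2$
let $X=c_Y$, and otherwise add $\pm1$ to one coordinate, all choices being uniform. A
threshold tree with $K$ leaves that misallocates a center has error at least $1/(2K)$.
If it misallocates none, its first split separates some $c_k$ from $c_k+e_l$, and the
latter point is misallocated. In both cases the error is at least
$1/(4pK)=(K+1)\xi/12$.

\section{Final Remarks}

Up to an absolute factor, the number of variables that distinguishes $K$ centers also
distinguishes $K$ noisy groups. The constant given by the proof is very large, so the
results identify an order of magnitude and are not numerical prescriptions.

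The guarantees are distribution--free. They do not compare with the Bayes risk of one
particular law, under which many weak and independent variables may do much better than
any $K-1$ of them.

We do not know whether the factor $\Lambda$ in Theorem 2 is needed for conditional
means. A related open question is whether $K-1$ variables always preserve the
$K$--means sum of squares up to an absolute factor. Since
$E\|X-c_{g(X)}\|^2\le2W+2\Lambda^2D^2P(g(X)\ne Y)$, Theorem 1 settles this when
$\Lambda$ is bounded.

\section*{Appendix}

In Lemmas 1 to 4 we fix the law of $(X,Y)$, rescale so that $D=1$, and write $R=X-c_Y$.
Thus $W=E\|R\|^2<\infty$. A number is {\em dyadic} if it is an integer power of 2.

A {\em slab} of variable $l$ and width $w$ is an open interval $S=(zw,(z+1)w)$ on the
$l$th axis, with $w$ dyadic and $z$ an integer. Its {\em cost} $\kappa(l,S)$ is the
probability that the closed segment between $c_Y[l]$ and $X[l]$ contains one of the two
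halves of $S$.

To {\em cut} a list $A$ of labels along $S$ is to give its node two children, with lists
$$
\{k\in A: c_k[l]<(z+1)w\}\quad\mbox{and}\quad\{k\in A: c_k[l]>zw\}.
$$
A point $x$ goes to the first child if $x[l]$ is at most the midpoint of $S$, and to the
second otherwise. The centers inside $S$ are {\em shared} by the two lists. If $Y\in A$
and $X$ goes to a child whose list lacks $Y$, the event that defines $\kappa(l,S)$
occurs.

Let $\kappa_{l,w}(t)$ be the $t$th largest cost among the slabs of variable $l$ and
width $w$. For a dyadic integer $t$ and a dyadic number $M$ define
$$
Q(t,M)=\sup_{\mathcal F}\ \min_{(l,w)\in\mathcal F}\kappa_{l,w}(t),
$$
where $\mathcal F$ ranges over the finite sets of pairs with
$\sum_{(l,w)\in\mathcal F}(tw)^2\ge M$. By definition:
\begin{quote}
$(\ast)$ Every such $\mathcal F$ contains a pair $(l,w)$ for which fewer than $t$ slabs
of variable $l$ and width $w$ cost more than $Q(t,M)$.
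\end{quote}

\begin{lemma}
$\displaystyle\sum_{t,M}\frac Mt\,Q(t,M)\le32W$, where the sum is over dyadic integers
$t$ and dyadic numbers $M$.
\end{lemma}

\noindent{\em Proof.} A segment of length $r$ contains a half of at most $2r/w$ slabs of
width $w$, and of none if $w>2r$. Since $\sum_{w\le2r}w^2(2r/w)\le8r^2$, we get
$\sum_{l,S}|S|^2\kappa(l,S)\le8W$. By monotonicity,
$t\kappa_{l,w}(t)\le2\sum_{t/2<i\le t}\kappa_{l,w}(i)$, and therefore
\begin{equation}\label{rearr}
\sum_{t,l,w}tw^2\kappa_{l,w}(t)\le16W .
\end{equation}
Let $\mu_t(u)$ be the sum of $(tw)^2$ over the pairs $(l,w)$ with $\kappa_{l,w}(t)>u$.
If $Q(t,M)>u$ then $M\le\mu_t(u)$, and the dyadic numbers with this property add up to
at most $2\mu_t(u)$. Integrating over $u>0$,
$$
\sum_MM\,Q(t,M)\le2\sum_{l,w}(tw)^2\kappa_{l,w}(t).
$$
Divide by $t$, sum over $t$ and use (\ref{rearr}). \hfill$\Box$

\

For a family of non--empty lists $A$, which may overlap, put
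$$
\nu=\sum_A(\#A-1),\qquad a_l=\max_A\ \max_{i,j\in A}|c_i[l]-c_j[l]| .
$$

\begin{lemma}
Let $\gamma$ be dyadic. There are an integer $N\ge0$ and a tree with at most $2K$ cuts,
which uses at most $K-1-N$ variables, such that the lists at its leaves satisfy
\begin{equation}\label{stop}
\nu\le N,\qquad\sum_la_l^2\le\gamma N,
\end{equation}
and the list reached by $X$ contains $Y$ with probability at least $1-2^{28}W/\gamma$.
\end{lemma}

\noindent{\em Proof.} Start with the single list $\{1,\ldots,K\}$ and $N=K-1$. Every
step will use one variable, lower $N$ by one and preserve $\nu\le N$. We stop as soon as
$\sum_la_l^2\le\gamma N$. This happens at the latest when $N=0$, since then all the
lists are singletons.

Suppose we have not stopped. Let $\bar N$ be the dyadic integer with
$\bar N/2<N\le\bar N$, and let $M=\gamma\bar N/512$. The steps with the same $\bar N$
form a {\em stage}, which has at most $\bar N$ steps.

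For each $l$ with $a_l>0$ choose a list $A_l$ that attains $a_l$, and a dyadic $H_l$
with $a_l/8<H_l\le a_l/4$. The {\em mass} of a set of variables is the sum of their
$H_l^2$. The total mass exceeds $\gamma\bar N/128=4M$. In connection with variable $l$,
``centers'' will mean the numbers $c_k[l]$, $k\in A_l$, counted with multiplicity.

Between the smallest and the largest center there are three consecutive slabs of width
$H_l$. Call their closures $T_l^-,T_l,T_l^+$. Let $F_l(x)$ and $G_l(x)$ count the
centers that are $\le x$ and $\ge x$ respectively, and define the {\em depth}
$$
\beta_l=\min_{x\in T_l}\min\{F_l(x),G_l(x)\}\ge1 .
$$
Call $l$ {\em crowded} if every slab of width $H_l/8$ in $T_l^-\cup T_l^+$ contains a
center.

\

{\em Simple step.} Suppose that the variables that are not crowded have mass at least
$2M$. By $(\ast)$ with $t=1$ and $w=H_l/8$, one of them has an empty slab in
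$T_l^-\cup T_l^+$ of cost at most
\begin{equation}\label{c1}
Q(1,M/32).
\end{equation}
Cut $A_l$ along it. We get two disjoint non--empty lists, and $N-\nu$ is unchanged.

Otherwise the crowded variables have mass greater than $2M$. Let $b$ be the largest
dyadic integer such that the crowded variables with $\beta_l\ge b$ have mass at least
$M$. By maximality, the crowded variables with $\beta_l<2b$ also have mass at least $M$.
We show that both of the following steps are then available.

\

{\em Double step of type $b$.} If $l$ is crowded and $\beta_l<2b$, one of $T_l^-$,
$T_l^+$ contains fewer than $2b$ centers. Divide it into $8b$ slabs of width
$w=H_l/(8b)$. By $(\ast)$ with $t=2b$, for one such $l$ fewer than $2b$ of these slabs
cost more than $Q(2b,M/16)$. So at least $4b+2$ of them are empty and cost no more than
that. The first and the last of these are at least $H_l/2$ apart, and since $l$ is
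crowded there is a center between them. Cutting along both divides $A_l$ into three
disjoint non--empty lists, at a total cost of at most
\begin{equation}\label{c2}
2Q(2b,M/16).
\end{equation}
This step raises $N-\nu$ by one.

\

{\em Shared step of type $(b,v)$.} Let $\beta_l\ge b$. For $v=0,1,\ldots$ consider the
sets
$$
\{x\in T_l: F_l(x)\le G_l(x),\ 32^vb\le F_l(x)<32^{v+1}b\},
$$
$$
\{x\in T_l: G_l(x)<F_l(x),\ 32^vb\le G_l(x)<32^{v+1}b\}.
$$
They are intervals, because $F_l$ and $G_l$ are monotone in opposite directions, and
they cover $T_l$. As $\sum_v2\cdot2^{-v-2}=1$, for some $v=v(l)$ one of them has length
at least $2^{-v-2}H_l$. It contains a slab $T_l'$ of width $2^{-v-3}H_l$, and $T_l'$
holds fewer than $32^{v+1}b$ centers.

Choose $v$ so that the variables with $v(l)=v$ have mass at least $2^{-v-1}M$, and put
$t=2^vb$ and $j_v=32\cdot16^v$. For each of these variables divide $T_l'$ into $2t$
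slabs of width $w$, so that $tw=2^{-v-4}H_l$. Fewer than $t$ of these slabs hold $j_v$
or more centers. By $(\ast)$, for one of the variables some slab holds fewer than $j_v$
centers and costs at most
\begin{equation}\label{c3}
Q(2^vb,\,2^{-3v-9}M).
\end{equation}
Cut $A_l$ along it. Both new lists have at least $32^vb$ members, and $N-\nu$ falls by
the number of shared centers, which is less than $j_v$. Since
$32^vb\le\#A_l\le\nu+1\le2\bar N$, we also have
\begin{equation}\label{jv}
j_v\le64\bar N/b .
\end{equation}

{\em Choice between the two steps.} Keep an account for each pair $(\bar N,b)$,
initially zero. If the current account holds at least $j_v$, make the shared step and
withdraw $j_v$. If not, make the double step and deposit 1. Then $N-\nu$ is never less
than the sum of the accounts, so $\nu\le N$ is preserved.

\

{\em Number of steps.} Fix a stage. The total number of centers shared during it is at
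most the total deposited, and so at most $\bar N$. Fix $(b,v)$, let $B=32^vb$, and
consider $\Psi=\sum_A(\#A-B)_+$. At the start of the stage $\Psi\le\nu\le\bar N$. A cut
that shares $j$ centers raises $\Psi$ by at most $j$. If both new lists have at least
$B$ members, it changes $\Psi$ by exactly $j-B$. As $\Psi\ge0$, the stage has at most
$2\bar N/(32^vb)$ shared steps of type $(b,v)$.

The withdrawals from the account $(\bar N,b)$ therefore total at most
$$
\sum_vj_v\,\frac{2\bar N}{32^vb}=\frac{128\bar N}{b}.
$$
By (\ref{jv}) its balance never exceeds $64\bar N/b$. Hence the stage has at most
$192\bar N/b$ double steps of type $b$.

\

{\em Total cost.} The probability that $Y$ is lost is at most the sum of the costs of
all the cuts. By (\ref{c1}), (\ref{c2}) and (\ref{c3}) this is at most
$$
\sum_{\bar N}\Big[\bar N\,Q(1,M/32)+\sum_b\frac{384\bar N}{b}\,Q(2b,M/16)
+\sum_{v}\sum_b\frac{2\bar N}{32^vb}\,Q(2^vb,2^{-3v-9}M)\Big].
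$$
Substitute $\bar N=512M/\gamma$. Each term becomes a multiple of $(M'/t)\,Q(t,M')$,
where $(t,M')$ is its pair of arguments. The multipliers for the three kinds of term are
$2^{14}/\gamma$, $384\cdot2^{14}/\gamma$ and $2^{19-v}/\gamma$. Within the first kind,
within the second, and within the third for fixed $v$, no pair $(t,M')$ occurs twice.
Lemma 1 bounds the total by
$(385\cdot2^{14}+2^{20})\,32W/\gamma\le2^{28}W/\gamma$. \hfill$\Box$

\

The next lemma is known. It is Lemma 3.6 of Boutsidis, Drineas and Magdon-Ismail (2014),
which builds on Batson, Spielman and Srivastava (2012), with $4\dim V$ indices selected
and the weights multiplied by 4. If $4\dim V\ge p$ one takes $s_l=1$, and if $V=\{0\}$
one takes $s_l=0$.

\begin{lemma}
Let $V$ be a subspace of $\RR^p$ and let $b_1,\ldots,b_p\ge0$. One can compute in
polynomial time weights $s_l\ge0$, at most $4\dim V$ of them non--zero, such that
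$\|z\|_s\ge\|z\|$ for all $z\in V$ and $\sum_ls_lb_l\le4\sum_lb_l$.
\end{lemma}

Applied directly to the lists of Lemma 2, this would take up to $4N$ variables, and we
have only $N$.

\begin{lemma}
There is an absolute dyadic $\gamma$ with the following property. If a family of lists
satisfies (\ref{stop}), there is a seminorm $|\cdot|$, given by a quadratic form in at
most $N$ variables, such that $E|R|^2\le CW$ and $|c_i-c_j|\ge1$ whenever $i\ne j$
belong to a common list.
\end{lemma}

\noindent{\em Proof.} An {\em item} is an occurrence of a label in a list with at least
two members. The number $m$ of items is at most $2N$, and we may assume $m>0$. A {\em
pair} consists of two distinct items $i,j$ of one list. For a pair put
$c_{ij}=c_i-c_j$, so that $\|c_{ij}\|\ge1$ and $|c_{ij}[l]|\le a_l$. Let
$\epsilon=10^{-5}$. An integer $\Delta\ge16$ and $\gamma\le1/\Delta$ will be fixed in
Step 2.

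\

{\em Step 1: removing a small subspace.} Call a list {\em long} if it has more than
$\Delta$ items. For an item $i$ of a long list, let $r_i\ge1$ be the distance from $c_i$
to the $\Delta$th nearest other center of the list, and let $B_i$ be the set of items of
the list within distance $r_i$. A pair is {\em near} if its list is not long or if
$\|c_{ij}\|<\max(r_i,r_j)$. There are at most $\Delta m$ near pairs.

Go through the items of the long lists in order of increasing $r_i$, and declare $i$ a
{\em hub} if $B_i$ is disjoint from $B_o$ for every earlier hub $o$. There are at most
$m/\Delta$ hubs. Each item $i$ of a long list has a hub $o(i)$ in its list with
$\|c_i-c_{o(i)}\|\le2r_i$. Put $u_i=(c_i-c_{o(i)})/(2r_i)$, so that $\|u_i\|\le1$ and
$|u_i[l]|\le a_l$.

Let $V$ be the linear span of the centers of the hubs, and let $\tau_l$ be the diagonal
entries of the orthogonal projector on $V$. Then $\sum_l\tau_l=\dim V\le m/\Delta$.
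Apply Lemma 3 with $b_l=ER[l]^2/W+m^{-1}\sum_iu_i[l]^2$, reading $0/0$ as $0$. We obtain
weights $s$ on at most $4m/\Delta\le N/2$ variables with
$$
E\|R\|_s^2\le8W,\qquad\sum_i\|u_i\|_s^2\le8m .
$$
Let $\Pi x$ be the point of $V$ nearest to $x$ in $\|\cdot\|_s$. The map $\Pi$ is
linear, fixes $V$, depends only on the variables with $s_l>0$, and satisfies
$\|\Pi x\|\le\|\Pi x\|_s\le\|x\|_s$. Put $y_i=u_i-\Pi u_i$. For a pair in a long list,
\begin{equation}\label{res}
c_{ij}-\Pi c_{ij}=2r_iy_i-2r_jy_j .
\end{equation}
Call an item of a long list {\em heavy} if $\|u_i\|_s>32$, and {\em light} otherwise. At
most $m/128$ items are heavy. A light item has $\|y_i\|\le33$ and
$|y_i[l]|\le a_l+32\sqrt{\tau_l}$.

\

{\em Step 2: sampling.} Put
$$
q_l=\epsilon\Big(a_l^2/\gamma+\Delta\tau_l+\sum_{i\ {\rm light}}y_i[l]^2\Big).
$$
Then $\sum_lq_l\le\epsilon(N+m+33^2m)\le N/40$. Let $\eta_l$ be independent Poisson
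variables with means $q_l$, and let $s_l'=\eta_l/q_l$. If $q_l=0$ we set $s_l'=0$ and
omit $l$ from the sums below; the $c_{ij}$ and the light $y_i$ vanish in such a
coordinate. The weight $s_l'$ has mean 1, variance $1/q_l$ and fourth cumulant
$1/q_l^3$.

Say that a near pair {\em fails} if $\|c_{ij}\|_{s'}<\|c_{ij}\|/2$. The variance of
$\|c_{ij}\|_{s'}^2$ is $\sum_lc_{ij}[l]^4/q_l\le(\gamma/\epsilon)\|c_{ij}\|^2$. By
Chebyshev's inequality and $\|c_{ij}\|\ge1$, the pair fails with probability at most
$2\gamma/\epsilon$.

For any two light items $i,j$, possibly equal, let
$\zeta_{ij}=\sum_l(s_l'-1)y_i[l]y_j[l]$, and say that $(i,j)$ {\em fails} if
$|\zeta_{ij}|>1/128$. With $\theta=2048/(\epsilon\Delta)$ we have
$y_i[l]^2\le2a_l^2+2048\tau_l\le\theta q_l$. The variances
$v_{ij}=\sum_ly_i[l]^2y_j[l]^2/q_l$ therefore satisfy
$$
v_{ij}\le33^2\theta,\qquad
\sum_{i,j}v_{ij}=\sum_l\frac1{q_l}\Big(\sum_{i\ {\rm light}}y_i[l]^2\Big)^2
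\le\frac{33^2m}{\epsilon}.
$$
Moreover
$$
E\zeta_{ij}^4=3v_{ij}^2+\sum_l\frac{y_i[l]^4y_j[l]^4}{q_l^3}
\le(3\cdot33^2\theta+\theta^2)\,v_{ij}.
$$
So the expected number of failures of the two kinds is at most
$$
\frac m\epsilon\left(2\gamma\Delta+128^4\,33^2(3\cdot33^2\theta+\theta^2)\right).
$$
We fix the absolute constant $\Delta$ large, and then $\gamma$ small, so that this is at
most $m/640$.

Define
$$
|x|_0^2=\|\Pi x\|^2+\|x-\Pi x\|_{s'}^2+\|x\|_{s'}^2 .
$$
The mean over $s'$ of $E|R|_0^2$ is at most $8W+18W+W=27W$. By Markov's inequality, with
probability at least $2/5$ we have simultaneously $\sum_l\eta_l\le N/8$,
$E|R|_0^2\le135W$, and at most $m/128$ failures. Fix such an outcome. Call {\em bad} the
heavy items and one item from each failure, and call the other items {\em good}. At most
$m/64\le N/32$ items are bad.

\

{\em Step 3: every pair of good items has $|c_{ij}|_0\ge1/3$.} This is clear if the pair
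is near, and also if $\|\Pi c_{ij}\|\ge\|c_{ij}\|/2$. In the remaining case both items
are light, $r_i,r_j\le\|c_{ij}\|$, and $z=c_{ij}-\Pi c_{ij}$ has
$\|z\|\ge\|c_{ij}\|/2$. By (\ref{res}),
$$
\|z\|_{s'}^2=\|z\|^2+4\left(r_i^2\zeta_{ii}-2r_ir_j\zeta_{ij}+r_j^2\zeta_{jj}\right)
\ge\frac{\|c_{ij}\|^2}{4}-\frac{4(r_i+r_j)^2}{128}\ge\frac18 .
$$

{\em Step 4: the remaining pairs.} Consider the pairs with $|c_{ij}|_0<1/6$. Each of
them contains a bad item. By Step 3 and the triangle inequality, a bad item forms such a
pair with at most one good item. So these pairs involve at most $N/16$ items. Apply
Lemma 3 to the span of their centers, with $b_l=ER[l]^2$. This gives weights $s''$ on at
most $N/4$ variables, with $\|c_{ij}\|_{s''}\ge1$ for all these pairs and
$E\|R\|_{s''}^2\le4W$. The seminorm given by $|x|^2=36|x|_0^2+\|x\|_{s''}^2$ has the
required properties, and it uses at most $N/2+N/8+N/4\le N$ variables. \hfill$\Box$

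\

\noindent{\em Proof of Theorem 4}

a) Take $\gamma$ from Lemma 4, the tree from Lemma 2, and the seminorm that Lemma 4
provides for the lists at its leaves. Let $g(x)$ be the smallest label that minimizes
$|x-c_k|$ in the list reached by $x$. This rule uses at most $(K-1-N)+N$ variables. It
is correct whenever the list contains $Y$ and $|R|<1/2$. Hence
$$
P(g(X)\ne Y)\le2^{28}W/\gamma+4E|R|^2\le CW .
$$

b) In Lemma 2 there is no need to compute $Q$. Each step inspects $O(pK)$ slabs and
takes the cheapest admissible choice. In Lemma 4 we repeat the sampling until the three
conditions of Step 2 hold. This proves the claim on the number of operations.

By a), the empirical error of the output is at most $C\xi_n$. Whatever the centers, the
output is specified by at most $K-1$ variables, a tree with at most $2K$ thresholds on
them, a list for each leaf, and $K$ affine functions of these variables to be minimized
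over the list. We count the labelings of $2n$ points by such rules. There are at most
$p^K$ choices of variables, and at most $(CnK)^{2K}2^{K(2K+1)}$ inequivalent trees with
lists. The comparisons between the affine functions are the signs of at most $2nK^2$
linear forms in at most $K^2$ parameters, which give at most $(4nK^2+1)^{K^2}$ patterns.
So the number $\mathcal S$ of labelings satisfies
$\log\mathcal S\le C(K\log p+K^2\log(nK))$.

The relative Vapnik--Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005,
Theorem 5.1) implies that, with probability at least $1-\delta$, the error of every such
rule is at most twice its empirical error plus $4\log(4\mathcal S/\delta)/n$. This gives
the bound. \hfill$\Box$

\

\noindent{\em Proof of Theorem 1}

Let $\mathcal G=\prod_l\{c_1[l],\ldots,c_K[l]\}$. Consider the finite game in which one
player chooses $(x,k)$ with $x\in\mathcal G$, and the other chooses a rule $g$ on
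$\mathcal G$ that uses at most $K-1$ variables. The second player pays
$\mathcal I_{\{g(x)\ne k\}}-C\|x-c_k\|^2/D^2$, where $\mathcal I$ denotes an indicator
and $C$ is the constant of Theorem 4a. By that theorem, every mixed strategy of the
first player has a reply with expected payment at most 0. By the minimax theorem, some
random rule satisfies (\ref{main}) on $\mathcal G$.

For $x\in\RR^p$, apply this rule to the point $\hat x\in\mathcal G$ obtained by rounding
each $x[l]$ to a nearest element of $\{c_1[l],\ldots,c_K[l]\}$. Since
$\|\hat x-c_k\|\le2\|x-c_k\|$ for every $k$, we get (\ref{main}) with the constant $4C$.
The last assertion follows by averaging. \hfill$\Box$

\

\noindent{\em Proof of Theorem 2}

Let $g$ be the rule of Theorem 4a, let $I$ be any set of $d$ indices that contains its
variables, and put $\hat Y=g(X)$. Note that $f(Z^I)=\hat Y$ whenever
$\|Z^I-c_{\hat Y}\|<D/2$.

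For conditional medians, let $B=\{\|X-c_{\hat Y}\|>D/5\}$, so that
$P(B)\le P(\hat Y\ne Y)+25\xi$. Given $X[I]$, for each $l$ the inequality
$|X[l]-c_{\hat Y}[l]|\ge|Z^I[l]-c_{\hat Y}[l]|$ has conditional probability at least
$1/2$. Where $P(B|X[I])\le1/4$, it holds together with $B^c$ with conditional
probability at least $1/4$. Summing over $l$, we get there
$$
\|Z^I-c_{\hat Y}\|^2\le4E\left(\|X-c_{\hat Y}\|^2\mathcal I_{B^c}\,|\,X[I]\right)
\le4D^2/25<D^2/4 .
$$
By Markov's inequality, $1-h(I)\le P(\hat Y\ne Y)+4P(B)\le C\xi$.

For conditional means,
$$
\|Z^I-c_{\hat Y}\|\le\|E(X-c_Y|X[I])\|+\Lambda D\,P(\hat Y\ne Y|X[I]).
$$
The two terms reach $D/4$ with probabilities at most $16\xi$ and
$4\Lambda P(\hat Y\ne Y)$ respectively. Hence $1-h(I)\le C\Lambda\xi$. \hfill$\Box$

\

\noindent{\em Proof of Theorem 3}

The first inequality is obvious. Let $\omega$ be the minimum of
$\sum_ls_l\sigma_l^2+\sum_k\pi_kz_k$ over all $s_l,z_k\ge0$ such that
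$$
\|c_i-c_j\|_s^2+z_i+z_j\ge1\quad\mbox{for all }i<j .
$$
At a minimizer, the classes with $z_k\ge1/4$ have total probability at most $4\omega$.
The other centers satisfy $\|c_i-c_j\|_s^2\ge1/2$. Apply Theorem 1 to them in the
coordinates $\sqrt{s_l}\,x[l]$, or use a constant rule if fewer than two remain. This
gives $\mathcal R_{K-1}\le(4+2C)\omega$.

By linear programming duality there are numbers $w_{ij}=w_{ji}\ge0$ such that
$$
\sum_{i<j}w_{ij}=\omega,\qquad\sum_{j\ne i}w_{ij}\le\pi_i,\qquad
\sum_{i<j}w_{ij}(c_i[l]-c_j[l])^2\le\sigma_l^2 .
$$
For each ordered pair $i\ne j$, put mass $w_{ij}/2$ with label $i$ on each of the points
$c_i\pm(c_j-c_i)/2$. Put the remaining mass of class $i$ on $c_i$. This law belongs to
$\mathcal P$. The midpoint of $c_i$ and $c_j$ receives mass $w_{ij}/2$ with each of the
two labels, and any rule is wrong on at least one of them. Hence
$\mathcal R_p\ge\omega/2$. \hfill$\Box$

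\

\noindent{\em Proof of Corollary 1}

Replace variable $l$ by the coordinates, in an orthonormal basis, of the projection of
$\psi_l(x[l])$ on the span of $\psi_l(c_1[l]),\ldots,\psi_l(c_K[l])$. In the new
variables the squared distance between two centers is $\rho(c_i,c_j)$, and that between
$x$ and $c_k$ is at most $\rho(x,c_k)$. Each new variable is a function of a single
original one, so Theorem 1 gives the result. \hfill$\Box$

\section*{References}

\begin{list}{}{\leftmargin.5cm\itemindent-.5cm\itemsep0pt}

\item Batson, J., Spielman, D.A. and Srivastava, N. (2012), ``Twice-Ramanujan
sparsifiers''. \textit{SIAM Journal on Computing}, \textbf{41}, 1704--1721.

\item Bondy, J.A. (1972), ``Induced subsets''. \textit{Journal of Combinatorial Theory,
B}, \textbf{12}, 201--202.

\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005), ``Theory of classification: a
survey of some recent advances''. \textit{ESAIM: Probability and Statistics},
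\textbf{9}, 323--375.

\item Boutsidis, C., Drineas, P. and Magdon-Ismail, M. (2014), ``Near-optimal
column-based matrix reconstruction''. \textit{SIAM Journal on Computing}, \textbf{43},
687--717. arXiv:1103.0995.

\item Cohen, M.B., Elder, S., Musco, C., Musco, C. and Persu, M. (2015),
``Dimensionality reduction for $k$-means clustering and low rank approximation''. In
\textit{Proceedings of STOC}. arXiv:1410.6801.

\item Dasgupta, S., Frost, N., Moshkovitz, M. and Rashtchian, C. (2020), ``Explainable
$k$-means and $k$-medians clustering''. In \textit{Proceedings of ICML}.

\item Derezi\'nski, M. and Warmuth, M.K. (2018), ``Reverse iterative volume sampling for
linear regression''. \textit{Journal of Machine Learning Research}, \textbf{19}.

\item Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006), ``Matrix
approximation and projective clustering via volume sampling''. \textit{Theory of
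Computing}, \textbf{2}, 225--247.

\item Esfandiari, H., Mirrokni, V. and Narayanan, S. (2022), ``Almost tight
approximation algorithms for explainable clustering''. In \textit{Proceedings of SODA}.
arXiv:2107.00774.

\item Fraiman, R., Justel, A. and Svarc, M. (2008), ``Selection of variables for cluster
analysis and classification rules''. \textit{Journal of the American Statistical
Association}, \textbf{103}, 1294--1303. arXiv:math/0610757.

\item Gamlath, B., Jia, X., Polak, A. and Svensson, O. (2021), ``Nearly-tight and
oblivious algorithms for explainable clustering''. In \textit{Proceedings of NeurIPS}.

\item Gupta, A., Pittu, M.R., Svensson, O. and Yuan, R. (2023), ``The price of
explainability for clustering''. In \textit{Proceedings of FOCS}.

\item Guruswami, V. and Sinop, A.K. (2012), ``Optimal column-based low-rank matrix
reconstruction''. In \textit{Proceedings of SODA}.

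\item Herold, M.G., Nanongkai, D., Spoerhase, J., Varma, N. and Wu, Z. (2025),
``Sublinear data structures for nearest neighbor in ultra high dimensions''.
arXiv:2503.03079.

\item Makarychev, K. and Shan, L. (2022), ``Explainable $k$-means. Don't be greedy,
plant bigger trees!''. In \textit{Proceedings of STOC}. arXiv:2111.03193.

\item Schoenberg, I.J. (1938), ``Metric spaces and positive definite functions''.
\textit{Transactions of the American Mathematical Society}, \textbf{44}, 522--536.

\item Xie, X.L. and Beni, G. (1991), ``A validity measure for fuzzy clustering''.
\textit{IEEE Transactions on Pattern Analysis and Machine Intelligence}, \textbf{13},
841--847.

\end{list}

\end{document}
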